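# One Counter per Type: A Short Proof of Individual Fairness without Revenue Loss

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Suppose a seller trusts its booking algorithm, but the algorithm keeps accepting one customer and refusing an identical one a moment later. Can this be repaired without analyzing the algorithm again? The main theorem of Jaillet, Podimata and Zhou (2024) says that a re-solving algorithm with regret $O(T^\eta)$ has an $(\alpha,\delta)$-fair enhancement, built from "grace periods", with regret $O(\max\{T^\eta,\log_{1-\beta}\delta\})$. We give a simpler proof.

**Methodology/results:** We simulate the given algorithm and let the sign of one counter per customer type select the grace period. The final value of each counter has a geometric tail, and one random delay gives fairness toward both earlier and later customers. The argument never examines the input algorithm, so it applies to every online algorithm and every arrival sequence.

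**Managerial implications:** Fairness can be added as a layer over an existing booking system. For fixed fairness parameters, its cost does not grow with the horizon.

## 1. Introduction

In network revenue management (RM), requests for limited resources arrive over time and must be answered at once. Standard algorithms often answer two consecutive, identical requests differently. Jaillet, Podimata and Zhou (2024), henceforth JPZ, proposed a fairness criterion that makes this rare. They enforce it with *grace periods*, in which a customer almost always receives the same answer as the previous customer of that type.

Their main result, Theorem 2, concerns RDLP-PA, which re-solves a linear program and accepts customers with probabilities given by the solution. (We follow the numbering of their revised version, which uses a general distance $d$.) Their proof is the only one we know of. It divides time into segments and couples a binomial quota in each segment to the original algorithm. It then compares the linear programs that the two algorithms re-solve. Frequent re-solving is a separate case, and bid-price and quota algorithms get separate theorems.

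These steps can be avoided because revenue and resource use depend only on *how many* customers of each type are accepted. It is enough to track these numbers in an undisturbed simulation of the original algorithm.

### 1.1. Main Contributions

**A Short Proof.** Theorem 1 gives JPZ's fairness and regret guarantees for all $\alpha,\delta\in(0,1)$ and all $\eta\ge0$, including constant regret. It follows from three elementary lemmas and uses no outside result.

**A Simpler Schedule of Grace Periods.** The two kinds of grace period, the capacity reserve, and the idea of making up lost acceptances later are JPZ's. The rule for choosing a grace period is ours, so the enhanced algorithm differs from their pseudocode. Some change is necessary: Appendix A shows that the pseudocode as printed misses the claimed regret bound.

**One Argument for All Input Algorithms.** The same proof covers their other five quantity-based algorithms. For dynamic bid prices (BPC-OGD), it improves their bound and removes their nondegeneracy assumption.

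*Table 1. Guarantees at $\delta=1/T$. As in JPZ, the input guarantee is a hypothesis.*

| Input algorithm | Input guarantee | JPZ | This paper |
|---|---|---|---|
| DLP-PA, RDLP-PA | regret $O(T^\eta)$ | $O(T^\eta+\log T)$ | $O(T^\eta+\log T)$ |
| Static bid prices | regret $O(\sqrt T)$ | $O(\sqrt T)$ | $O(\sqrt T)$ |
| BPC-OGD | regret $O(\sqrt T)$ | $O(T^{2/3}\log T)$ | $O(\sqrt T)$ |
| Booking limits, nesting | ratio $C$ | $C-O(\frac{\log m}{m})$ | $C-O(\frac{\log m}{m})$ |

**Fairness with No Exceptional Event.** Section 7 attains $\delta=0$ at a cost of $O(\log T)$. The main proof does not use this extension.

Our random delay is borrowed from differential privacy. Appendix B gives the sources of this and other ingredients.

## 2. Model and Preliminaries

There are $L$ resources with capacities $m_j=\Theta(m)$, and there are $T=\Theta(m)$ rounds with at most one arrival each. A customer of type $i\in[n]$ requests $A_{ij}\ge0$ units of each resource $j$ and pays $r_i>0$ if accepted. Let $\bar a$ and $\underline a$ be the largest and smallest positive entries of $A$. Put $\rho=\lceil\bar a/\underline a\rceil$ and $\bar r=\max_i r_i$. The quantities $L,n,A,r$ are constants.

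An online algorithm may randomize but must respect the capacities. If $n_i$ customers of type $i$ arrive, the hindsight optimum is
$$\mathrm{Rev}^\star=\max\Big\{\sum_i r_ix_i:\ \sum_iA_{ij}x_i\le m_j\ \ \forall j,\quad 0\le x_i\le n_i\ \ \forall i\Big\}.$$
Under stochastic arrivals, *regret* is $\mathbb E[\mathrm{Rev}^\star]$ minus expected revenue. Under adversarial arrivals, the *competitive ratio* is the infimum, over arrival sequences, of expected revenue divided by $\mathrm{Rev}^\star$.

## 3. The Individual Fairness Metric

Number the customers of each type in order of arrival, and write $1$ for acceptance and $0$ for rejection. JPZ's distance satisfies $d(u,v)\ge1$ for $u\ne v$. It also satisfies $d(u,v)\ge1/\alpha$ for $|u-v|\ge w$, where the integer $w=w_\alpha$ does not depend on $T$. We use only these two properties. Following JPZ, put
$$\beta=1-(1-\alpha)^{1/w},\qquad \gamma=\log_{1-\beta}\delta .$$

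**Definition 1.** A random $0/1$ array $(Z^i_v)$ is *$\alpha$-fair* if, for every type $i$, all distinct $u,v\in[n_i]$, and both $x\in\{0,1\}$,
$$\mathbb P(Z^i_v=x,\ Z^i_u\ne x)\le\alpha\, d(u,v)\,\mathbb P(Z^i_v=x).\tag{1}$$
An algorithm is *$(\alpha,\delta)$-fair* if, on every arrival sequence, its decisions can be coupled with an $\alpha$-fair array so that the two agree everywhere with probability at least $1-\delta$.

This makes JPZ's Definition 3 precise in two respects.

First, their text conditions on an acceptance, while their formula conditions on a rejection. Inequality (1) requires both, in both orders of arrival. It also implies the unconditional bound in their first version.

Second, their definition puts "with probability at least $1-\delta$" in front of an inequality between probabilities. We take the meaning from the proof of their Theorem 1. There the inequality is checked for an auxiliary process, the run without capacity limits, and $\delta$ bounds the chance that the real run departs from it. Section 7 treats the stricter reading in which the real decisions must satisfy (1) exactly.

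## 4. Grace Periods Driven by a Counter

Set
$$q=\sqrt{1-\beta},\qquad h=\Big\lceil\log_q\frac{\delta}{n+1}\Big\rceil .$$
Then $q^{2w}=1-\alpha$ and $q^h\le\delta/(n+1)\le1/2$. With $\alpha$ and $d$ fixed, as in JPZ, we have $h=2\gamma+O(1)$.

### 4.1. The Algorithm

Let $\pi$ be any online algorithm. If some $m_j<3n\bar ah$, the enhanced algorithm rejects everyone. Otherwise it works as follows. The variables $s,Y,D$ are kept separately for each type, and we omit the superscript $i$ where possible.

> **Algorithm GP($\pi$).** At the start, draw an integer $\tau$ with
> $$\mathbb P(\tau=t)=p(t):=\tfrac{1-q}{1+q}\,q^{|t-h|},\qquad t\in\mathbb Z,$$
> and put $\tau^+=\max\{\tau,0\}$.
>
> 1. **Mark.** Run $\pi$ on its own virtual copy of the full inventory. *Mark* a customer if $\pi$ accepts the request and it fits, together with all earlier marked requests, in the reduced capacities $m_j-3n\bar ah$. Let $s_k=1$ if the $k$-th customer of the type is marked, and $s_k=0$ otherwise.
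>
> 2. **Track.** Put $Y_k=1$ for $k\le0$, and let $D_k=\sum_{l=1}^k(s_l-Y_l)$. At the $k$-th customer of the type, toss a fresh coin and set
> $$Y_k=\begin{cases}Y_{k-1}&\text{with probability }q\quad\text{(a repeat)},\\ \mathbf 1\{D_{k-1}\ge0\}&\text{with probability }1-q\quad\text{(an update)}.\end{cases}$$
>
> 3. **Serve.** Call the $v$-th customer of the type *planned* if $Y_{v-\tau^+}=1$. Accept a planned customer if the request fits in the real inventory. Reject all others.

The algorithm is online and feasible. It adds $O(L)$ operations per arrival to those of $\pi$.

Step 2 consists of JPZ's grace periods, with switching probability $1-q$. When $D_{k-1}\ge0$, an acceptance persists and a rejection switches with probability $1-q$. This is their increasing grace period. When $D_{k-1}<0$, the roles are reversed, which is their decreasing grace period.

### 4.2. Three Properties

Fix the arrival sequence and the random choices of $\pi$. The marks are then deterministic, because the simulation never sees $Y$ or $\tau$. Moreover, $Y$ and $\tau$ are independent.

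The first lemma says that the tracker ends close to its target, however long the horizon.

**Lemma 1.** *For every type $i$ and integer $t\ge0$, we have $\mathbb P(|D_{n_i}|>t)\le q^t$.*

*Proof.* Let $\kappa$ be the first $k\le n_i$ at which some value $x\in\{0,1\}$ occurs more often in $Y_1,\dots,Y_k$ than in the *entire* sequence $s_1,\dots,s_{n_i}$. If there is no such $k$, the two sequences of length $n_i$ have equally many ones, so $D_{n_i}=0$.

Otherwise $Y_\kappa=x$. For every $k\ge\kappa$, we have $D_k<0$ if $x=1$ and $D_k>0$ if $x=0$. Hence every update after $\kappa$ writes $1-x$. The value $x$ can therefore occur again only in the unbroken run of repeats that immediately follows $\kappa$. So $|D_{n_i}|$ equals one plus the length of that run.

Since $s$ is fixed, $\kappa$ is a stopping time for the coins. The run thus has length at least $t$ with probability at most $q^t$. ∎

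The second lemma supplies the fair array. Extend $Y$ by $Y_k=Y_{n_i}$ for $k>n_i$, and define $Z_v=Y_{v-\tau}$. When $\tau\ge0$, the array $Z$ indicates exactly the planned customers.

**Lemma 2.** *If $|u-v|<w$ and $x\in\{0,1\}$, then $\mathbb P(Z_v=x,\ Z_u\ne x)\le\alpha\,\mathbb P(Z_v=x)$. Consequently $Z$ is $\alpha$-fair.*

*Proof.* Given its past, $Y$ keeps its value at each step with probability at least $q$. Conditioning on $\tau$, we get, for all integers $k$ and $\ell\ge0$,
$$\mathbb P(Z_k=Z_{k+\ell}=x)\ge q^\ell\,\mathbb P(Z_k=x).\tag{2}$$
Since $p(t)\ge q^\ell p(t+\ell)$ for every $t$,
$$\mathbb P(Z_k=x)=\sum_t p(t)\,\mathbb P(Y_{k-t}=x)\ge q^\ell\sum_t p(t+\ell)\,\mathbb P(Y_{k-t}=x)=q^\ell\,\mathbb P(Z_{k+\ell}=x).\tag{3}$$
Whichever of $u,v$ comes first, (2) and (3) give
$$\mathbb P(Z_u=Z_v=x)\ge q^{2|u-v|}\,\mathbb P(Z_v=x)\ge(1-\alpha)\,\mathbb P(Z_v=x).$$
This is the first claim. It implies (1) for $0<|u-v|<w$, since $d(u,v)\ge1$. For $|u-v|\ge w$, (1) holds because $\alpha d(u,v)\ge1$. ∎

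The third lemma bounds the cost of a capacity shortage.

**Lemma 3.** *Let $c_1,\dots,c_L\ge0$, and let $\Delta\ge0$ be an integer. Suppose a list of requests demands at most $c_j+\bar a\Delta$ of each resource $j$. Serve the list in order from the capacities $c_j$, skipping any request that does not fit. Then at most $L\rho\Delta$ requests are skipped.*

*Proof.* Charge each skipped request to a resource in which it did not fit. Suppose $k\ge1$ requests are charged to $j$. The first of them, together with the requests served before it, demands more than $c_j$ of that resource. Each of the other $k-1$ demands at least $\underline a$. Hence $(k-1)\underline a<\bar a\Delta$, so $k\le\rho\Delta$. ∎

## 5. Individual Fairness under Stochastic Arrivals

**Theorem 1.** *For every online algorithm $\pi$ and all $\alpha,\delta\in(0,1)$:*

*(i) GP($\pi$) is $(\alpha,\delta)$-fair.*

*(ii) On every arrival sequence, its expected revenue is at least that of $\pi$ minus $O(h)$.*

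*In particular, if $\pi$ is an RDLP-PA algorithm, or any other algorithm, with regret $O(T^\eta)$ for some $\eta\ge0$, then GP($\pi$) has regret $O(\max\{T^\eta,\log_{1-\beta}\delta\})$.*

**Remark 1.** The constant in (ii) does not depend on $\pi$, $\alpha$, $d$ or $\delta$. For $\delta\le1/2$ we have $h\le1+2(1+\log_2(n+1))\gamma$, so the regret bound is then uniform in $\alpha$ and $d$ as well.

*Proof of Theorem 1.* If some $m_j<3n\bar ah$, then $T=O(h)$. Rejecting everyone is fair and loses at most $\bar rT=O(h)$. So assume that all $m_j\ge3n\bar ah$.

Fix the arrivals and the random choices of $\pi$. Both claims survive averaging over these choices, since (1) is linear in the law of $Z$.

For integers $t\ge0$ we have $\mathbb P(|\tau-h|>t)=2q^{t+1}/(1+q)\le q^t$. Together with Lemma 1, this shows that each of the $n+1$ variables
$$|\tau-h|,\quad |D^1_{n_1}|,\ \dots,\ |D^n_{n_n}|\tag{4}$$
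exceeds $h$ with probability at most $q^h$. Each also has mean at most $\frac1{1-q}\le\frac{h}{1-q^h}\le2h$.

Shifting a $0/1$ sequence by $\tau^+$ changes its sum over an interval by at most $\tau^+$. The numbers of planned and marked customers of type $i$ therefore differ by at most $|D^i_{n_i}|+\tau^+$. Put
$$\Delta=\sum_{i=1}^n\big(|D^i_{n_i}|+\tau^+\big).$$
Since $\tau^+\le h+|\tau-h|$, we have $\mathbb E\Delta\le5nh$. Since the marked requests fit in the reduced capacities,
$$\text{the planned demand for resource } j \text{ is at most } m_j-3n\bar ah+\bar a\Delta.\tag{5}$$

*Part 1: Fairness.* With probability at least $1-(n+1)q^h\ge1-\delta$, all the variables in (4) are at most $h$. Then $0\le\tau\le2h$ and $\Delta\le3nh$. By (5), every planned request fits. So the decisions equal $Z$, which is $\alpha$-fair by Lemma 2.

*Part 2: Revenue.* There are three sources of loss.

- The requests accepted by $\pi$ exceed each reduced capacity by at most $3n\bar ah$. By Lemma 3, at most $3L\rho nh$ of them are unmarked.
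- Replacing the marked customers by the planned ones lowers revenue by at most $\bar r\Delta$.
- By (5) and Lemma 3, at most $L\rho\Delta$ planned customers are refused.

The expected loss is therefore at most
$$\bar r\big(3L\rho nh+(1+L\rho)\,\mathbb E\Delta\big)\le13\,L\rho\,n\bar r\,h .$$
Averaging over stochastic arrivals gives regret $O(T^\eta+h)=O(\max\{T^\eta,\gamma\})$. ∎

The delay is needed only for comparisons with an *earlier* customer. Inequality (2) holds for any delay independent of $Y$, including $\tau^+$. So for $u>v$, the order computed in JPZ's proof, (1) holds for the run of our algorithm without the capacity check in Step 3, exactly as in their argument. For $u<v$, the auxiliary array must also allow the unlikely event $\tau<0$.

## 6. Individual Fairness under Adversarial Arrivals

Booking limits and nesting, with quotas of order $m$, accept everyone when few customers arrive. This is the only property of them that we need.

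**Corollary 1.** *Let $\pi$ have competitive ratio $C$. Suppose that, for some constant $c>0$, it accepts everyone on all sequences of at most $cm$ customers. Then GP($\pi$) is $(\alpha,\delta)$-fair and has competitive ratio at least $C-O(h/m)$.*

*Proof.* Fairness is Theorem 1(i). Decrease $c$ so that $\bar acm\le\frac12\min_jm_j$. We may assume $3n\bar ah\le\frac12\min_jm_j$, since otherwise $h=\Omega(m)$ and the bound is vacuous.

If at most $cm$ customers arrive, all are marked. Then $D\equiv0$ and $Y\equiv1$, so all are accepted and the ratio is $1$. If more arrive, then $\mathrm{Rev}^\star\ge cm\min_ir_i$. By Theorem 1(ii), the ratio then drops by $O(h/m)$. ∎

## 7. Extension: Fairness with $\delta=0$

A little extra randomness makes the real decisions themselves satisfy (1).

**Theorem 2.** *Fix $\alpha$ and $d$, and let $T\ge2$. For every online algorithm $\pi$, there is an $(\alpha,0)$-fair online algorithm whose expected revenue, on every arrival sequence, is at least that of $\pi$ minus $O(\log T)$.*

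*Proof.* Let $B=\lceil w/\alpha\rceil$. We may assume $T\ge B$ and $\min_jm_j\ge n\bar aB$. Otherwise $T=O(1)$ and we reject everyone.

With probability $1-1/T$, run GP($\pi$) with $\delta=1/(2T^2)$. With probability $1/T$, use a *window rule*: draw $\sigma$ uniformly from $\{1-T,\dots,T\}$, and accept the $v$-th customer of each type exactly when $0\le v-\sigma<B$. This is feasible. By Theorem 1, the total expected loss is at most $O(\log T)+\bar r$.

For fairness, fix a type, a value $x$, and customers $u,v$ with $0<|u-v|<w$. For a decision array $X$, put
$$\varphi(X)=\alpha\mathbf 1\{X_v=x\}-\mathbf 1\{X_v=x,\ X_u\ne x\}\in[\alpha-1,\alpha].$$
It suffices to show that $\mathbb E\varphi\ge0$ for the mixture.

Lemma 2 gives $\mathbb E\varphi(Z)\ge0$, and GP($\pi$) differs from $Z$ with probability at most $\delta$. Hence $\mathbb E\varphi\ge-1/(2T^2)$ under GP($\pi$). This also holds in the case where GP($\pi$) rejects everyone.

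Under the window rule, $\mathbb P(X_v=x)\ge B/(2T)$ and $\mathbb P(X_v=x,\ X_u\ne x)\le|u-v|/(2T)$. Hence
$$\mathbb E\varphi\ge\frac{\alpha B-(w-1)}{2T}\ge\frac1{2T}.$$
For the mixture, $\mathbb E\varphi\ge\frac1T\cdot\frac1{2T}-\frac1{2T^2}=0$. ∎

**Remark 2.** Section 10.3 of JPZ argues that $\delta=0$ forces zero revenue. That argument applies the fairness inequality to the customer who meets the last unit of stock, whose index depends on the algorithm's random choices. It does not apply to the fixed indices $u,v$ of the definition.

## 8. Discussion

**Why the proof is short.** The simulation evolves exactly as $\pi$ would on its own, so no perturbed linear program arises and the re-solving frequency is irrelevant. Lemma 1 compares the tracker with the target's *final* counts. The whole error is then one geometric overshoot, with no sum over segments and no union bound over time.

**The meaning of $\delta$.** Theorem 1 covers the full parameter range under Definition 1. If $\eta>0$, or if $\delta\le T^{-c}$ for a constant $c>0$, the $O(\log T)$ loss in Theorem 2 is absorbed by JPZ's bound. These cases include their default $\delta=1/T$, and in them the bound holds with no auxiliary process at all. For $\eta=0$ and larger $\delta$, we claim the bound in the sense of Definition 1.

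**What is not covered.** We do not treat JPZ's pricing extension. For first-come-first-serve, we recover the order of their loss bound but not its explicit constant.

## Appendix A. Why the Printed Schedule Must Change

This appendix concerns JPZ's Algorithms 1 and 2 as printed. None of our proofs depends on it.

Take one type and one resource, with $A=r=1$, capacity $2T$, and arrival probability $\lambda=1/2$ per round. Fix $\alpha$ and $\delta$. Every solve of the linear program returns $x^*=\lambda$. So RDLP-PA accepts everyone, and its regret is $0$.

Their enhancement uses segments of length $H=T^\eta$, with $\eta=1/2$ or $1/3$. Take $H$ to be an even integer. The quota of a segment is
$$y=z+\mathrm{Bin}(\lambda H,x^*/\lambda)=z+H/2 .$$
The carry-over $z$ counts the rejections in one increasing grace period, plus $O(\gamma+1)$ others. Hence $\mathbb Ez=O(1)$. The segment accepts at most $y+G$ customers, where $G$ counts the acceptances in its decreasing grace period and $\mathbb EG\le1/\beta$.

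The number of arrivals in the segment is $\Lambda\sim\mathrm{Bin}(H,1/2)$. The expected number of rejections is therefore at least
$$\mathbb E(\Lambda-H/2)^+-\mathbb Ez-\mathbb EG=\Omega(\sqrt H).$$
Summing over the $T/H$ segments gives regret $\Omega(T^{1-\eta/2})$, which is not $O(T^\eta)$ for either value of $\eta$.

The cause is that the quota ignores fluctuations in the number of arrivals. Tracking an actual run of $\pi$ accounts for them automatically.

## Appendix B. Other Related Work

**Smoothing by Geometric Noise.** The law of $\tau$ is that of the geometric mechanism (Ghosh et al. 2012), and (3) is the usual likelihood-ratio argument of differential privacy. Shifting such noise so that it can serve as padding or as a delay is also known (Case et al. 2021, Ratliff and Vadhan 2024). The link between privacy and individual fairness goes back to Dwork et al. (2012).

**Counters and Lazy Decisions.** Keeping a count of service owed is familiar from deficit round robin (Shreedhar and Varghese 1996). Repeating the previous action with high probability is standard in low-switching online learning (Kalai and Vempala 2005, Geulen et al. 2010). Banerjee and Freund (2020) exploit the fact that objectives such as ours depend only on counts of types and actions.

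**Other Notions of Individual Fairness.** Gupta and Kamble (2021) study fairness across time in sequential decisions. Arsenis and Kleinberg (2022) constrain individual acceptance probabilities, and En et al. (2026) constrain expected outcomes within a batch. JPZ's criterion differs in that it constrains the joint law of two realized decisions.
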